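# Multiscale Quantization Is Asymptotically Optimal for Similarity Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiscale quantization stores a vector as a coarse center plus a scaled product codeword, so that distances can be read from lookup tables. We prove that at high resolution this structure costs nothing. In every fixed dimension, and for every data density with bounded support, multiscale quantizers can reproduce the limiting error distribution of any sequence of vector quantizers with the same number of bits. They therefore come within a factor $1+\epsilon$ of the best unstructured quantizer in squared error, in query distance error, and in the probability of missing the nearest neighbor. The number of scales does not grow with the bitrate, and one explicit product codebook serves all sources and criteria. When the subspaces are independent, as for suitably rotated Gaussian data, the optimal squared error is reached without a coarse quantizer. Without the scale, a constant-factor loss can remain even if every coarse cell has its own rotation and codebooks.

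## 1 Introduction

An unstructured vector quantizer (VQ) may place its codewords anywhere in $\mathbb R^d$, but it cannot be stored or searched at useful bitrates. Product quantization (PQ) [2] splits $\mathbb R^d$ into $K$ subspaces of dimension $b=d/K$ and uses a codebook $S^{(1)}\times\dots\times S^{(K)}$. The multiscale quantizer of Wu et al. [1] approximates $x$ by

$$\tilde x=c+w\,\mathbf R^Ts,\qquad w\in W_c,\quad s\in S^{(1)}\times\dots\times S^{(K)}. \tag{1}$$

Here $c$ is the coarse center nearest to $x$, $W_c$ is a short list of scalars, and $\mathbf R$ is a rotation.

Wu et al. train this model for squared error, use that error as a proxy for distance error, and evaluate by recall. Their work leaves open how much accuracy the form (1) gives up, by any of these measures, against the best possible quantizer. We show that it gives up none in the high-resolution limit.

### 1.1 Motivation of Scales as Translations

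The scale was introduced to absorb variation in norms. It appears to offer one degree of freedom, so one would expect the product shape of the cells to survive in the other $d-1$ directions.

However, suppose that the codewords in coordinate $i$ locally form the geometric progression $\{y:\kappa_i\ln y\in\mathbb Z\}$. Multiplication by $e^t$ shifts this progression by $t\kappa_i$ steps. If the $\kappa_i$ are rationally independent, the shift vectors are dense modulo $\mathbb Z^d$. A single scalar can thus translate the product grid in any direction, and $p$ scalars can draw any periodic pattern with $p$ points per period.

### 1.2 Related Works

**Product Quantization.** Learned rotations, global [3] or per cell [4], improve PQ. Liberty et al. [5] prove that the eigenbasis is the best rotation for Gaussian data, which is optimality within the class of product codes. Fang et al. [6] show that VQ, PQ and scalar quantization have the same worst-case distortion up to constant factors. We compare with all quantizers, source by source, and obtain the constant one.

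**High-Resolution Theory.** Zador's theorem [7, 8] gives the optimal squared error. The losses of product codes relative to it are quantified in [9, 10], and multidimensional companding does not remove them in general [11, 12]. Random codebooks do not attain the optimum in fixed dimension either: in the plane they lose a factor of about $1.98$. The closest positive result known to us is cell-conditioned two-stage quantization [13], which rescales and rotates each coarse cell but uses an unstructured second stage.

**Shared Scales.** Gain-shape codes are classical [14]. Searching over a shared scale is used in [15], and its computational cost is determined in [16]. These two works take the codebook as given.

**Borrowed Ideas.** Good lattices are often built from cosets of a cubic lattice [17]. Rational independence is used to carry several signals on one real axis in real interference alignment [18]. Tiling space with small copies of a quantizer comes from the proof of Zador's theorem, and our tail grid follows Pierce [19]. Recovering the sites of a Voronoi diagram from its facets goes back to Ash and Bolker [20].

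### 1.3 Contributions

We prove that (a) multiscale quantizers with one fixed codebook simulate every quantizer (Theorem 1); (b) they are therefore asymptotically optimal for squared error, distance error and Recall1@1 (Theorem 2); and (c) for independent subspaces, scales alone attain Zador's bound (Theorem 3). Proposition 1 shows that the scale cannot be dropped.

## 2 Methodology

The dimension $d=Kb$ is fixed, and $b=1$ is allowed. We write $|x|$ for the Euclidean norm, $\langle x\rangle=1+|x|$, and $\mathbb T=\mathbb R/\mathbb Z$. A data point $X$ has density $f$.

An *$n$-point quantizer* is any measurable map $\phi:\mathbb R^d\to\mathbb R^d$ with at most $n$ values. An *$(m,p,l)$-multiscale quantizer* is a map of the form (1) with at most $m$ centers, at most $p$ positive scales per center, and at most $l$ codewords per subspace. All centers share the product codebook. We charge such a quantizer $n=mpl^K$ codewords, so the bits of the center and of the scale are both counted.

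The center is always the nearest one, but the encoder may choose $(w,s)$ freely. This is our one departure from [1], where the scale is chosen to match the residual norm. For squared error, the best choice takes $p$ ordinary PQ encodings. The stored format and the lookup-table search are unchanged.

### 2.1 Performance Criteria

Let $X_1,\dots,X_N$ be independent copies of $X$. A *criterion* is a measurable function $F(x,y)\ge0$ of two $N$-tuples of points. Put

$$\mathcal E(\phi)=\mathbb E\,F\big((X_i)_i,(\phi(X_i))_i\big),$$

and let $\mathcal E^*(n)$ be the infimum over all $n$-point quantizers. We call $F$ *regular of order $r\ge1$* if the following hold.

- **(R1)** For almost every $x$ and every $a$, the quantity $t^{-r}F(x',x'+ta')$ has a limit $\Psi(x,a)$ as $(x',a',t)\to(x,a,0^+)$.
- **(R2)** There is $c>0$ with $\mathcal E(\phi)\ge c\,\mathbb E\min(|\phi(X)-X|,1)^r$ for all $\phi$.
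- **(R3)** For $x$ with entries in the support of $f$, we have $F(x,y)\le\sum_iH_i(x)|y_i-x_i|^r$, where $\sup_z\mathbb E[H_i^{3/2}\mid X_i=z]<\infty$.

**Lemma 1.** *Let $f$ have bounded support, and let the query $q$ be independent of the data, with density $g$. The following criteria are regular.*

1. *The quantization error $|x-y|^r$, with $N=1$.*
2. *The distance error $\mathbb E_q\big||q-x|-|q-y|\big|^r$, with $N=1$.*
3. *The miss probability $\Pr_q\big(\arg\min_i|q-y_i|\ne\arg\min_i|q-x_i|\big)$, with $r=1$. Here we assume that $d\ge2$, $N\ge d+2$, $f$ is bounded, and $g$ is continuous, positive and $O(\langle q\rangle^{-d-1})$.*

The minimizers in part 3 are compared as sets. Thus $\mathcal E$ is one minus Recall1@1 under exhaustive asymmetric distance computation. See Appendix A for a proof.

### 2.2 Codebook Construction

Fix a bounded interval $I$, a frequency $\omega>0$ and a real number $\xi$. For a large integer $\nu$, put $L=\nu^3$ and cut $I$ into $\nu$ equal pieces. On a piece $J$ with left endpoint $y_J$, define

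$$\Phi(y)=\begin{cases}\nu^2\big(\lfloor\nu\omega y_J\rfloor+\xi\big)\ln|y|,&\operatorname{dist}(J,0)\ge\nu^{-1/2},\\ L\omega y,&\text{otherwise.}\end{cases}$$

The scalar codebook is $S(I,\omega,\xi)=\{y\in I:\Phi(y)\in\mathbb Z\}$.

**Lemma 2.** *Fix a box $V=\prod_iI_i$, parameters $\omega_i,\xi_i$, and a finite set $\mathcal T$ of nonnegative integers. Let $S_i=S(I_i,\omega_i,\xi_i)$, let $\Phi=(\Phi_1,\dots,\Phi_d)$, and put*

$$\mathcal C=\bigcup_{\tau\in\mathcal T}e^{\tau/\nu^2}\prod_iS_i .$$

*The following hold as $\nu\to\infty$.*

*(a) $|S_i|=(1+o(1))L\omega_i|I_i|$, and every point of $I_i$ is within $O(1/L)$ of $S_i$.*

*(b) If $U$ has a fixed density on $V$, then $\Phi(U)\bmod1$ converges in total variation to the uniform law on $\mathbb T^d$.*

*(c) Fix $C$. Outside a subset of $V$ of volume $o(1)$, every $x$ has the following property. For each $v\in\mathcal T\xi+\mathbb Z^d$ with $|v-\Phi(x)|\le C$, there is $y\in\mathcal C$ such that, uniformly,*

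$$L\omega_i(y_i-x_i)=v_i-\Phi_i(x_i)+o(1)\qquad(1\le i\le d).$$

See Appendix B for a proof. We always take the entries of $\xi$ to be square roots of distinct primes. By Kronecker's theorem, the nonnegative integer multiples of such a vector are dense modulo $1$.

The *universal codebook* uses $I_i=[-\frac12,\frac12]$, $\omega_i=1$, and the first $d$ primes. Each $S^{(k)}$ is the product of the $S_i$ in its subspace, and $\nu$ is the largest integer for which $|S_i|^b\le l$ for all $i$. Then $L^d/l^K\to1$. This codebook depends only on $d$, $b$ and $l$.

## 3 Analysis

We first analyze the full model, and then remove the coarse quantizer and the scale in turn.

### 3.1 Multiscale

Let $\mu(\phi,n)$ be the joint law of $X$ and the normalized error $n^{1/d}(\phi(X)-X)$. Let $\mathcal W_r$ be the Wasserstein distance of order $r\ge1$.

**Theorem 1.** *Let $f$ have bounded support. Let $\phi_n$ be $n$-point quantizers such that $\mu(\phi_n,n)$ converges weakly, along some sequence $n\to\infty$, to a law $\mu$ with finite $r$-th moment. Then*

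$$\lim_{p\to\infty}\ \limsup_{m,l\to\infty}\ \inf_\psi\ \mathcal W_r\big(\mu(\psi,mpl^K),\mu\big)=0,$$

*where $\psi$ ranges over $(m,p,l)$-multiscale quantizers with $\mathbf R=\mathbf I$ and the universal codebook.*

No structure is assumed of the $\phi_n$, and $m$ and $l$ may grow at unrelated speeds. We can therefore copy optimal quantizers without knowing what they look like.

**Theorem 2.** *Let $f$ have bounded support and let the criterion be regular. For every $\epsilon>0$ there is $p$ such that, for all sufficiently large $m$ and $l$, some $(m,p,l)$-multiscale quantizer $\psi$ with $\mathbf R=\mathbf I$ and the universal codebook satisfies*

$$\mathcal E(\psi)\le(1+\epsilon)\,\mathcal E^*(mpl^K).$$

*In particular, this holds for each criterion in Lemma 1.*

See Appendix C for both proofs.

### 3.2 Without Coarse Quantization

From here on we use squared error and allow unbounded support. Put $Z(f)=\big(\int f^{d/(d+2)}\big)^{(d+2)/d}$. Zador's theorem [8, Theorem 6.2] says that for any norm on $\mathbb R^d$, if $\mathbb E|X|^{2+\delta}<\infty$ for some $\delta>0$, then

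$$n^{2/d}\inf_{|\mathcal C|\le n}\mathbb E\min_{y\in\mathcal C}\|X-y\|^2\ \longrightarrow\ Q(\|\cdot\|)\,Z(f). \tag{2}$$

The constant $Q(\|\cdot\|)>0$ depends only on the norm. We write $Q_d$ in the Euclidean case.

**Theorem 3.** *Suppose that $\mathbb E|X|^{2+\delta}<\infty$ and that the $K$ subvectors of $\mathbf RX$ are independent. For every $\epsilon>0$ there is $p$ such that, for all large $l$, some $(1,p,l)$-multiscale quantizer centered at $0$ has squared error at most $(1+\epsilon)\,\mathcal E^*(pl^K)$.*

This covers every nondegenerate Gaussian, even with scalar codebooks. The difficulty is that one list of scales must now serve the whole space. The aspect ratio of the product grid changes from place to place, so different places need different patterns, while each codebook can depend only on its own subvector. The next lemma meets all these demands at once. For finite $\Theta\subset\mathbb T^d$, put

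$$e(\|\cdot\|,\Theta)=\int_{[0,1)^d}\min_{v\in\Theta+\mathbb Z^d}\|u-v\|^2\,du .$$

**Lemma 3.** *Let $\mathcal S$ be a finite set. Let $\mathcal V$ be a family of $d$-tuples of distinct elements of $\mathcal S$, no two with the same underlying set. Assign a norm $\|\cdot\|_V$ on $\mathbb R^d$ to each $V\in\mathcal V$. For every $\epsilon>0$ there are $p$ and a list of $p$ points in $\mathbb T^{\mathcal S}$ whose projection $\Theta_V$ onto each $V\in\mathcal V$ satisfies*

$$e(\|\cdot\|_V,\Theta_V)\le(1+\epsilon)\,Q(\|\cdot\|_V)\,p^{-2/d}.$$

See Appendix D for both proofs.

### 3.3 Without the Scale

The following consequence of (2) is a version of the classical space-filling loss [9].

**Proposition 1.** *Let $\mathbb E|X|^{2+\delta}<\infty$. Fix a partition of $\mathbb R^d$ into $m$ cells and a rotation for each cell. Encode each cell with its own product codebook, having $l$ codewords per subspace. The least achievable squared error $D_l$ satisfies*

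$$\liminf_{l\to\infty}\frac{D_l}{\mathcal E^*(ml^K)}\ge\frac{KQ_b}{Q_d}.$$

See Appendix E for a proof. For $b=1$, the right side equals $3\sqrt3/5$ when $d=2$, exceeds $1.16$ when $d=8$, and tends to $\pi e/6$ as $d\to\infty$ [7, 17].

## 4 Examples

A few scales already give a gain. Let $X$ be uniform on $[-\frac12,\frac12]^d$, take $m=1$ and $b=1$, and let $\Theta\subset\mathbb T^d$ have $p$ points. By Lemma 2 and Kronecker's theorem, the squared error per coordinate, multiplied by $(pl^d)^{2/d}$, can be brought below $p^{2/d}e(|\cdot|,\Theta)/d+\epsilon$ for large $l$. The lattice constants below are from [17].

| $d$ | $p$ | Pattern | Constant |
|---|---|---|---|
| any | 1 | cubic lattice | 0.0833 |
| 3 | 2 | body-centered cubic lattice | 0.0785 |
| 4 | 2 | $D_4^*$ | 0.0766 |
| 8 | 16 | $E_8$, from the extended Hamming code | 0.0717 |

## 5 Conclusions

At high resolution, one shared scalar lets a product code match an arbitrary vector quantizer, in recall as well as in squared error. Our results keep the dimension and the database size fixed while the bitrate grows. The numbers of scales and codewords needed may be very large, and we make no claim about practical bitrates. Sharp rates of convergence remain open, as does the optimal constant for dependent subspaces without coarse quantization.

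## Appendix A Proof of Lemma 1

Part 1 is immediate.

For part 2, the triangle inequality gives (R3). Dominated convergence gives (R1) with

$$\Psi(x,a)=\mathbb E_q\big|(x-q)\cdot a/|x-q|\big|^r .$$

Since hyperplanes have probability zero, $\Psi(x,a)>0$ for $a\ne0$, and $F(x,y)>0$ for $y\ne x$. For (R2), take a sequence minimizing $F(x,y)/\min(|x-y|,1)^r$, with $x$ in the compact support and $y\ne x$. Along a subsequence, $y-x$ tends to zero, to a nonzero vector, or to infinity. The limit inferior of the ratio is positive by (R1), by continuity, or by Fatou's lemma, respectively.

We turn to part 3. Put $h^x_{ij}(q)=|q-x_i|^2-|q-x_j|^2$. Let $B_{ij}$ be the bisector $\{h^x_{ij}=0\}$, and let $B^\circ_{ij}$ be the part of it where all other sites are strictly farther away. We use the fact that $\int_B\langle z\rangle^{-d}dz$ is bounded uniformly over hyperplanes $B$.

**Condition (R3).** Let $e_i=|y_i-x_i|$. Outside a null set of queries, a miss requires $0\le|q-x_j|-|q-x_i|\le e_i+e_j$ for some $i\ne j$. Then

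$$\operatorname{dist}(q,B_{ij})=\frac{|h^x_{ij}(q)|}{2|x_i-x_j|}\le\eta\langle q\rangle,\qquad\eta=C\,\frac{e_i+e_j}{|x_i-x_j|}.$$

If $\eta\le1/2$, the projection $z$ of $q$ onto $B_{ij}$ satisfies $\langle z\rangle/2\le\langle q\rangle\le2\langle z\rangle$. The event therefore has probability $O(\eta)\int_{B_{ij}}\langle z\rangle^{-d}dz=O(\eta)$. For larger $\eta$ this bound is trivial. So we may take $H_i=C\sum_{j\ne i}|x_i-x_j|^{-1}$. The moment condition holds because $f$ is bounded and $d\ge2$.

**Condition (R1).** We show that whenever $x$ has distinct entries,

$$\Psi(x,a)=\sum_{i<j}\int_{B^\circ_{ij}}\frac{|(z-x_i)\cdot a_i-(z-x_j)\cdot a_j|}{|x_i-x_j|}\,g(z)\,dz. \tag{3}$$

Let $y=x'+ta'$ with $t$ small. Up to null sets, a miss is the disjoint union of the events $E_{ij}$ that the true and reported neighbors form the pair $\{i,j\}$. On $E_{ij}$, the functions $h^{x'}_{ij}$ and $h^y_{ij}$ have opposite signs.

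Write $q=z+ts\mathbf n$, with $z$ on the bisector of $x'_i,x'_j$ and $\mathbf n=(x'_j-x'_i)/|x'_j-x'_i|$. Identify this bisector with $B_{ij}$ by rigid motions tending to the identity. The signs are opposite exactly when $s$ lies between $0$ and

$$s_t(z)=\frac{-h^y_{ij}(z)}{2t\,(y_j-y_i)\cdot\mathbf n}\ \longrightarrow\ \frac{(z-x_i)\cdot a_i-(z-x_j)\cdot a_j}{|x_i-x_j|}.$$

If $z\in B^\circ_{ij}$, this segment eventually lies in $E_{ij}$. If another site is strictly closer to $z$, it eventually avoids $E_{ij}$. The remaining $z$ form a null subset of $B_{ij}$. Finally, $|s_t(z)|=O(\langle z\rangle)$, and $g=O(\langle z\rangle^{-d-1})$ on the segment. Dominated convergence gives (3).

**Condition (R2).** Call $x$ *generic* if no $d+1$ sites lie on a hyperplane and no $d+2$ lie on a sphere. Its Delaunay triangulation then has every site as a vertex. For each Delaunay edge $ij$, the set $B^\circ_{ij}$ is nonempty and relatively open.

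We first show that for generic $x$, the equations

$$a_i-a_j\parallel x_i-x_j,\qquad(a_i+a_j)\cdot(x_i-x_j)=0\qquad\text{for all Delaunay edges }ij \tag{4}$$

force $a=0$. In a Delaunay simplex, write $a_i-a_j=t_{ij}(x_i-x_j)$. Summing around triangles shows that all $t_{ij}$ equal one number $t$. Thus $a_i=t(x_i-o)+v$, where $o$ is the circumcenter. The second equation makes $v$ orthogonal to every edge, so $v=0$. Since $N\ge d+2$, the simplex has a neighbor across a facet, with circumcenter $o'\ne o$. The two share an edge, so they have the same $t$, and then $t(o-o')=0$. Hence $t=0$.

Next we claim that every generic $x$ has a neighborhood on which

$$F(x',y)\ge c\min(|y-x'|,1)\quad\text{for all }y, \tag{5}$$

for some $c>0$. Otherwise there are $x^k\to x$ and $y^k\ne x^k$ with $F(x^k,y^k)/\min(|y^k-x^k|,1)\to0$.

For a Delaunay edge $ij$, take a small ball centered in $B^\circ_{ij}$. On this ball $g$ is bounded below, so $h^{y^k}_{ij}$ and $h^{x^k}_{ij}$ have the same strict sign outside a set of vanishing volume. Any limit of the normalized affine functions $h^{y^k}_{ij}$ is therefore a positive multiple of $h^x_{ij}$. Hence the reflections $\sigma^k_{ij}$ in the bisectors of $y^k_i,y^k_j$ converge to the reflection in $B_{ij}$.

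Now $y^k$ solves the linear system $y_j=\sigma^k_{ij}(y_i)$, and $x$ solves the limiting system. The homogeneous part of the limiting system is exactly (4), which has trivial kernel. It follows that $y^k\to x$. Along a subsequence, $(y^k-x^k)/|y^k-x^k|$ tends to a unit vector $a$, and (R1) gives $\Psi(x,a)=0$. By (3), $(z-x_i)\cdot a_i=(z-x_j)\cdot a_j$ on $B_{ij}$ for every Delaunay edge. This is (4) again, so $a=0$, a contradiction.

Finally, each point $z$ of the support extends to a generic tuple $(z,x_2,\dots,x_N)$ of support points. Every neighborhood of $(x_2,\dots,x_N)$ has positive probability. So (5) gives

$$\mathbb E[F\mid X_1]\ge c_z\min(|\phi(X_1)-X_1|,1)$$

for $X_1$ near $z$ and all $\phi$. A finite cover of the support proves (R2). $\square$

## Appendix B Proof of Lemma 2

On a logarithmic piece, $y_J/y=1+O(\nu^{-1/2})$. Therefore, uniformly over all pieces,

$$\Phi_i'(y)=L\omega_i\big(1+O(\nu^{-1/2})\big).$$

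Each piece is thus mapped onto an interval of length $(1+o(1))\nu^2\omega_i|I_i|$. These two facts give (a).

A product of pieces is mapped onto a box whose sides tend to infinity, with Jacobian constant up to a factor $1+o(1)$. Its uniform law is therefore sent, modulo $1$, to within $o(1)$ of the uniform law on $\mathbb T^d$. The averages of a fixed density over products of pieces converge to it in $L^1$. This gives (b).

For (c), keep those $x$ for which every $x_i$ lies in a logarithmic piece, at distance at least $\nu^{-3/2}$ from its endpoints. The discarded volume is $o(1)$. Let $v\in\tau\xi+\mathbb Z^d$ with $\tau\in\mathcal T$ and $|v-\Phi(x)|\le C$. The piece of $x_i$ contains a point $y_i=x_i+O(1/L)$ with $\Phi_i(y_i)=v_i$, and the mean value theorem gives the stated estimate. The point $e^{-\tau/\nu^2}y_i=x_i+O(\nu^{-2})$ lies in the same piece, and

$$\Phi_i(e^{-\tau/\nu^2}y_i)=v_i-\tau\big(\lfloor\nu\omega_iy_J\rfloor+\xi_i\big)\in\mathbb Z.$$

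Hence $y\in\mathcal C$. $\square$

## Appendix C Simulation and Optimality

*Proof of Theorem 1.* Centers and scales absorb translations and dilations, so assume $X\in[0,1)^d$. Let $(X,A)$ have law $\mu$, put $A_n(x)=n^{1/d}(\phi_n(x)-x)$, and fix $\eta\in(0,1)$.

**Step 1: localizing the given quantizer.** Cut $[0,1)^d$ into cubes $V$ of side $1/G$. Let $f_G$ be $f$ averaged over these cubes, and let $Y$ have density $f_G$. Place in each $V$ an auxiliary cubic grid of $\lfloor(\eta n)^{1/d}/G\rfloor^d$ points. For large $n$, its covering radius in $V$ is at most $Bn^{-1/d}$, where $B=2\sqrt d\,\eta^{-1/d}$.

Take $T\ge B$ with $\Pr(|A|=T)=0$. For $x\in V$, set $\phi_V(x)=\phi_n(x)$ if $\phi_n(x)\in V$ and $|A_n(x)|\le T$. Otherwise let $\phi_V(x)$ be the nearest auxiliary point in $V$. If $\phi_V$ takes $k_V$ values, then

$$\sum_Vk_V\le(1+\eta)n.$$

The error $A^\circ(x)=n^{1/d}(\phi_V(x)-x)$ is bounded by $T$.

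We compare $(Y,A^\circ(Y))$ with $(X,A)$ through three observations.

- The pair $(X,A_n1_{|A_n|\le T})$ converges in $\mathcal W_r$ to $(X,A1_{|A|\le T})$.
- The functions $A^\circ$ and $A_n1_{|A_n|\le T}$ differ by at most $B$ where $|A_n|>T$. Elsewhere they agree, except within $Tn^{-1/d}$ of a cube boundary.
- Replacing $X$ by $Y$ changes the law by at most $\|f-f_G\|_1$ in total variation.

Therefore

$$\limsup_n\mathcal W_r\big((Y,A^\circ(Y)),\mu\big)\le\|A1_{|A|>T}\|_r+B\Pr(|A|>T)^{1/r}+(2T+\sqrt d)\,\|f-f_G\|_1^{1/r}.$$

Choose $T$, then $G\ge\sqrt d/\eta$, then $n$, so that this distance is at most $\eta$. All three are fixed from now on.

**Step 2: choosing the scales.** Let $p$ be so large that $h_V=\lfloor(p/k_V)^{1/d}\rfloor$ satisfies $(1+\eta)k_Vh_V^d\ge p$ for every $V$. Tile $\mathbb R^d$ by cubes of side $1/h_V$, and put a rescaled copy of $\phi_V$ in each. The resulting map $\hat\phi_V$ takes its values in at most $p$ cosets of $\mathbb Z^d$.

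Put $\alpha_V=h_Vn^{1/d}/G$. If $u$ is uniform modulo $1$, then

$$\alpha_V(\hat\phi_V(u)-u)\ \text{ has the law of }A^\circ(Y)\text{ given }Y\in V. \tag{6}$$

By Kronecker's theorem, there is a set $\mathcal T_V$ of at most $p$ nonnegative integers such that every value of $\hat\phi_V$ is within $\eta/\alpha_V$ of $\mathcal T_V\xi+\mathbb Z^d$.

**Step 3: choosing the centers.** Put $M^d=m/(1+\eta)^3$ and $j_V=\lceil M(p/n)^{1/d}/h_V\rceil$. Cut each $V$ into $j_V^d$ subcubes of side $s_V=1/(Gj_V)$, and take their midpoints as centers. For large $m$, their number is

$$(1+o(1))M^d\sum_V\frac p{nh_V^d}\le(1+o(1))(1+\eta)^2M^d\le m.$$

Call a center *interior* if its Voronoi cell is its subcube. All centers farther than a constant multiple of $1/M$ from the boundaries of the cubes $V$ are interior. So $X$ is assigned to an interior center with probability $1-o(1)$.

An interior center in $V$ receives the scales $\{s_Ve^{\tau/\nu^2}:\tau\in\mathcal T_V\}$. Every other center receives a single scale $C/M$, with $C$ so large that all residuals of points of $[0,1)^d$ lie in $(C/M)[-\frac12,\frac12]^d$. By Lemma 2(a), every such point has a codeword within $O(1/(ML))$ among those of its nearest center.

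**Step 4: encoding.** Suppose that $x$ has an interior center $c\in V$, and that $u=(x-c)/s_V$ is outside the exceptional set of Lemma 2(c). Let $v$ be the point of $\mathcal T_V\xi+\mathbb Z^d$ nearest to $\hat\phi_V(\Phi(u))$. Take the codeword $y$ that Lemma 2(c) provides, and set $\psi(x)=c+s_Vy$. In all other cases, use the nearest available codeword.

Put $\Lambda=MLp^{1/d}$. Then $\Lambda(\psi(X)-X)$ is bounded uniformly in $m$ and $l$. Since $\Lambda s_V/L\to\alpha_V$, in the first case we also have

$$\big|\Lambda(\psi(x)-x)-\alpha_V\big(\hat\phi_V(\Phi(u))-\Phi(u)\big)\big|\le\eta+o(1).$$

The averages of $f$ over subcubes converge to $f$ in $L^1$. Hence, given $X\in V$, the rescaled position $u$ of $X$ in its subcube tends to uniform in total variation as $m\to\infty$. By Lemma 2(b), so does $\Phi(u)\bmod1$ as $m,l\to\infty$.

By (6), we can thus couple $X$ and $Y$ so that they lie in the same $V$ and, with probability $1-o(1)$,

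$$|\Lambda(\psi(X)-X)-A^\circ(Y)|\le\eta+o(1).$$

All these variables are bounded, and $|X-Y|\le\eta$. So the law of $(X,\Lambda(\psi(X)-X))$ is within $3\eta+o(1)$ of $\mu$. Finally, $(mpl^K)^{1/d}/\Lambda\to(1+\eta)^{3/d}$, which gives

$$\limsup_{m,l\to\infty}\mathcal W_r\big(\mu(\psi,mpl^K),\mu\big)\le3\eta+\big((1+\eta)^{3/d}-1\big)\big(\|A\|_r+3\eta\big).$$

This holds for all large $p$, and $\eta$ is arbitrary. $\square$

*Proof of Theorem 2.* Let $z=\liminf_nn^{r/d}\mathcal E^*(n)$. A cubic grid and (R3) show that $z<\infty$. For small $c>0$, any $n$ balls of radius $cn^{-1/d}$ have total probability at most $1/2$. So (R2) shows that $z>0$.

Choose $\phi_n$ with $n^{r/d}\mathcal E(\phi_n)\to z$ along a subsequence. By (R2), $\mathbb E\min(|A_n|,n^{1/d})^r$ is bounded. Along a further subsequence, $\mu(\phi_n,n)$ therefore converges weakly to a law $\mu$ with finite $r$-th moment. Let $\bar\Psi$ be the mean of $\Psi$ at $N$ independent samples from $\mu$. Skorokhod's representation, (R1) and Fatou's lemma give $\bar\Psi\le z$.

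Now let $\psi_j$ be any quantizers with $\mathcal W_r(\mu(\psi_j,n_j),\mu)\to0$ and $n_j\to\infty$. Write $A_i'$ for the normalized error at $X_i$. The variables $|A'_i|^r$ are uniformly integrable over $j$. Conditioning on $X_i$ and using (R3),

$$\mathbb E\big[H_i|A_i'|^r;\ |A_i'|>T\text{ or }H_i>T\big]\le C\,\mathbb E\big[|A_i'|^r;|A_i'|>T\big]+CT^{-1/2}\,\mathbb E|A_i'|^r.$$

Hence the variables $n_j^{r/d}F$ are uniformly integrable, and (R1) gives $n_j^{r/d}\mathcal E(\psi_j)\to\bar\Psi$.

Consequently, for every $\epsilon>0$ there is $\epsilon'>0$ such that $n\ge1/\epsilon'$ and $\mathcal W_r(\mu(\psi,n),\mu)\le\epsilon'$ imply

$$n^{r/d}\mathcal E(\psi)\le(1+\epsilon/2)z.$$

Theorem 1 supplies such a multiscale $\psi$, with $n=mpl^K$, for a fixed $p$ and all large $m,l$. Since $n^{r/d}\mathcal E^*(n)\ge z-o(1)$, the theorem follows. $\square$

## Appendix D Independent Subspaces

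We first need patterns that remain good after a cyclic shift of the cube.

**Lemma 4.** *Fix a norm and $\epsilon>0$. For all large $J$ and all integers $t\ge J^2$, there is a list of $J$ points in $(t^{-1}\mathbb Z/\mathbb Z)^d$ with the following property. If $\Gamma\subset[0,1)^d$ represents any translate of the list modulo $1$, then*

$$\int_{[0,1)^d}\min_{v\in\Gamma}\|u-v\|^2du\le(1+\epsilon)\,Q(\|\cdot\|)\,J^{-2/d}.$$

*Proof.* Take an optimal codebook of $\lfloor(1-\eta)J\rfloor$ points for the uniform law on the cube. Add a cubic grid of mesh $h=1/\lfloor(\eta J)^{1/d}\rfloor$. Reduce modulo $1$, round to multiples of $1/t$, and repeat points to obtain a list $\Theta$ of length $J$. Rounding moves each point by $o(J^{-1/d})$. So (2) gives

$$e(\|\cdot\|,\Theta)\le(1+o(1))\,Q(\|\cdot\|)\,((1-\eta)J)^{-2/d},$$

and $e$ is unchanged by translation.

Every subcube of side $2h$ meets $\Gamma$. Thus the integrand in the lemma is $O(h^2)$ everywhere, and it equals the integrand of $e$ except within $O(h)$ of the boundary. The two integrals differ by $O(h^3)=o(J^{-2/d})$. Take $\eta$ small. $\square$

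*Proof of Lemma 3.* Choose $J$ large enough for all the norms, and a prime $t>\max(J^2,|\mathcal V|)$. Identify $t^{-1}\mathbb Z/\mathbb Z$ with the field $\mathbb F=\mathbb F_t$. Let $c_V(1),\dots,c_V(J)\in\mathbb F^d$ be the list that Lemma 4 gives for $\|\cdot\|_V$.

Let $U=(\mathbb F^d)^{\mathcal V}$, and write $u[V]\in\mathbb F^d$ for the components of $u\in U$. For $\theta=(u_s,v_s)_{s\in\mathcal S}\in(U\times\mathbb F)^{\mathcal S}$ and $V=(s_1,\dots,s_d)$, define the linear maps

$$\sigma_V(\theta)=(v_{s_1},\dots,v_{s_d})-\sum_{i=1}^du_{s_i}[V],\qquad\pi_V(\theta)=(u_{s_1},\dots,u_{s_d}).$$

The variable $u_{s_1}[V]$ occurs in $\sigma_V$ and in no other $\sigma_{V'}$. Hence for each $k\le J$ there is $\theta_k$ with $\sigma_V(\theta_k)=c_V(k)$ for all $V$.

Let $E=\bigcap_V\ker\sigma_V$. Each $\pi_V$ maps $E$ onto $U^d$. To see this, prescribe the $u_{s_i}$ and choose the $v_{s_i}$ so that $\sigma_V=0$. Each other tuple $V'$ contains some $s\notin V$. Adjusting $u_s[V']$ makes $\sigma_{V'}=0$, without affecting $\pi_V$ or any other equation.

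The subspaces $E_V=E\cap\ker\pi_V$ therefore have equal codimension in $E$. They have a common complement $H$, built one vector at a time. Indeed, while $\dim H$ is below this codimension, the spaces $H+E_V$ are proper. There are fewer than $t$ of them, so they do not cover $E$, and we add a vector outside their union. At the end, every $\pi_V$ maps $H$ bijectively onto $U^d$.

Take the $p=J|U|^d$ elements $\theta_k+h$, with $k\le J$ and $h\in H$. Fix a bijection $\iota:U\to\{0,\dots,|U|-1\}$, and represent $\mathbb F$ by $\{0,\dots,t-1\}$. Send each element to the point of $\mathbb T^{\mathcal S}$ with coordinates

$$\frac{\iota(u_s)+v_s/t}{|U|}\qquad(s\in\mathcal S).$$

Fix $V$, and consider the subcube of side $1/|U|$ indexed by $(u_1,\dots,u_d)\in U^d$. For each $k$, exactly one $h$ puts the projected point into this subcube. Its position there is $c_V(k)+\sum_iu_i[V]$, and this shift does not depend on $k$. So each subcube holds a scaled cyclic shift of the list $c_V$. Lemma 4 gives

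$$e(\|\cdot\|_V,\Theta_V)\le|U|^{-2}(1+\epsilon)\,Q(\|\cdot\|_V)\,J^{-2/d}=(1+\epsilon)\,Q(\|\cdot\|_V)\,p^{-2/d}.\qquad\square$$

*Proof of Theorem 3.* Assume $\mathbf R=\mathbf I$ and write $f=\prod_kf_k$. Let $\epsilon$ be small and put $\gamma=\min(\delta/2,1)$. Constants $C_\epsilon$ depend only on $\epsilon,\gamma,d$, and constants in $O(\epsilon)$ depend only on $d$.

**Point densities.** Let $\rho_k$ be the probability density proportional to $f_k^{d/(d+2)}$. It exists by Hölder's inequality and the moment assumption, and

$$\int f\,\Big(\prod_k\rho_k\Big)^{-2/d}=Z(f).$$

Let $\beta$ be a probability density on $\mathbb R^b$, constant on unit cubes, with $\beta(y)\ge c\langle y\rangle^{-b(1+\gamma)}$. Cut $\mathbb R^b$ into equal dyadic cubes, called *tiles*, and let $\bar\rho_k$ be $\rho_k$ averaged over tiles. Put

$$\lambda_k=(1-\epsilon)\bar\rho_k+\epsilon\beta,\qquad\lambda=\prod_k\lambda_k .$$

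For a coordinate $i$ in subspace $k$, let $\omega_i=\lambda_k^{1/b}$. Then $1/\omega_i(x)\le C_\epsilon\langle x\rangle^{1+\gamma}$. By dominated convergence, sufficiently small tiles give

$$\int f\lambda^{-2/d}\le(1+O(\epsilon))Z(f). \tag{7}$$

A *region* $V$ is a product of $K$ tiles. Give it the norm $\|u\|_V=|(u_i/\omega_i)_i|$. Applying (2) to the uniform law on a box with sides $1/\omega_i$ shows that $Q(\|\cdot\|_V)=Q_d\lambda^{-2/d}$ on $V$.

**Scales.** Choose an integer $A$ with

$$C_\epsilon^2\,\mathbb E\big[\langle X\rangle^{2+2\gamma};X\notin[-A,A)^d\big]\le\epsilon.$$

For each coordinate $i$, let $\mathcal S$ have one element for each tile inside $[-A,A)^b$, and one further element shared by all other tiles. Every region then determines a $d$-tuple in $\mathcal S$, and distinct tuples have distinct underlying sets. A region inside $[-A,A)^d$ has a tuple of its own, to which we assign $\|\cdot\|_V$. The finitely many remaining tuples receive the Euclidean norm.

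Apply Lemma 3 to obtain $p$ points of $\mathbb T^{\mathcal S}$. Let $(\xi_s)_{s\in\mathcal S}$ be square roots of distinct primes. By Kronecker's theorem and the continuity of $e$, we may replace these points by multiples $\tau\xi$, $\tau\in\mathcal T$, with $|\mathcal T|\le p$. The factor $1+\epsilon$ becomes $1+2\epsilon$. For every region $V$ and every $x\in V$, we then have

$$p^{2/d}e(\|\cdot\|_V,\Theta_V)\le(1+2\epsilon)\,Q_d\cdot\begin{cases}\lambda(x)^{-2/d},&V\subset[-A,A)^d,\\ C_\epsilon^2\langle x\rangle^{2+2\gamma},&\text{otherwise.}\end{cases} \tag{8}$$

The scales are $e^{\tau/\nu^2}$ for $\tau\in\mathcal T$.

**Codebooks.** Let $T_j=\{\pm((j/i)^{1/\gamma}-1):1\le i\le j\}$. Given $y\ge0$, put $u=j\langle y\rangle^{-\gamma}$ and $i=\lceil u\rceil$. Then

$$\operatorname{dist}(y,T_j)\le\langle y\rangle\big(1-(u/i)^{1/\gamma}\big)\le\frac{\langle y\rangle}{\gamma i}\le\frac{\langle y\rangle^{1+\gamma}}{\gamma j},$$

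and negative $y$ is symmetric.

Fix an integer $A'>A$. For every tile $\prod_iI_i$ inside $[-A',A')^b$, put the set $\prod_iS(I_i,\omega_i,\xi_{s(i)})$ into $S^{(k)}$. Here $i$ runs over the coordinates of subspace $k$, and $s(i)\in\mathcal S$ is the element for that coordinate and tile. Also put $T_j^b$ into $S^{(k)}$, with $j=\lfloor\epsilon L/2\rfloor$.

By Lemma 2(a), $|S^{(k)}|\le(1+\epsilon+o(1))L^b$. We take the largest $\nu$ with $(1+2\epsilon)L^b\le l$. Let $\mathcal C$ be the resulting multiscale codebook. The sets $T_j$ ensure that for large $l$ and all $x$,

$$L\operatorname{dist}(x,\mathcal C)\le C_\epsilon\langle x\rangle^{1+\gamma}. \tag{9}$$

**Distortion.** On each region $V\subset[-A',A')^d$, apply Lemma 2(c) to the point $v\in\Theta_V+\mathbb Z^d$ nearest to $\Phi(x)$ in $\|\cdot\|_V$. Use (9) on the exceptional set. Lemma 2(b) then gives

$$\limsup_lL^2\,\mathbb E\big[\operatorname{dist}(X,\mathcal C)^2;X\in V\big]\le\Pr(X\in V)\,e(\|\cdot\|_V,\Theta_V).$$

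Sum over these regions using (7) and (8), and use (9) outside them. We obtain

$$\limsup_l\,(pL^d)^{2/d}\,\mathbb E\operatorname{dist}(X,\mathcal C)^2\le(1+O(\epsilon))Q_dZ(f)+O(\epsilon)+C_\epsilon^2p^{2/d}\,\mathbb E\big[\langle X\rangle^{2+2\gamma};X\notin[-A',A')^d\big].$$

Since $p$ does not depend on $A'$, we can choose $A'$ to make the last term at most $\epsilon$. Finally, $l^K/L^d\to(1+2\epsilon)^K$. Comparing with (2) and decreasing $\epsilon$ proves the theorem. $\square$

## Appendix E Proof of Proposition 1

For each cell $P$ of positive probability, work in its rotated coordinates. Let $f_{P,k}$ be the marginal of $f1_P$ on subspace $k$, and let $\rho_{P,k}$ be the probability density proportional to $f_{P,k}^{b/(b+2)}$. The squared error is a sum over subspaces. Applying (2) in dimension $b$, and then the AM–GM inequality, gives

$$\liminf_ll^{2/b}D_l\ge Q_b\sum_P\int_Pf\sum_k\rho_{P,k}^{-2/b}\ge KQ_b\sum_P\int_Pf\Big(\prod_k\rho_{P,k}\Big)^{-2/d}.$$

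Define $\lambda=m^{-1}\prod_k\rho_{P,k}$ on $P$. Then $\int\lambda\le1$, so Hölder's inequality gives $\int f\lambda^{-2/d}\ge Z(f)$. Hence

$$\liminf_l\,(ml^K)^{2/d}D_l\ge KQ_bZ(f).$$

Dividing by (2) completes the proof. $\square$
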